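# The Width Cost of the Convex Formulation of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Gu, Zhang and Zhang showed that training an infinitely wide deep network becomes convex after a reparameterization, provided the weights carry an $\ell_{1,2}$ regularizer. They derived this regularizer from a variance formula and argued that a small value allows an accurate approximation with few neurons. We determine how many neurons are needed. For tanh networks with $L$ hidden layers and regularizers at most $R$, the worst-case width for $L^2$ accuracy $\varepsilon$ lies between $R^{-1}(cR/\varepsilon)^{2^L}$ and $R^{-1}(CR/\varepsilon)^{2^L}$, where $c$ and $C$ are absolute constants. The optimal error at width $m$ is therefore of order $m^{-2^{-L}}$, rather than $m^{-1/2}$. Doubly exponential width remains necessary when the leading term of the variance formula is $O(L/m)$. In every fixed dimension $d\ge3$, we find the sharp exponent $2^Ld/(d+2)$ for the number of weights, and the minimax regression rate up to a logarithm. Finally, no regularizer of their form that is convex under the reparameterization attains the Monte Carlo rate.

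## 1 Introduction

An infinitely wide Neural Network (NN) with one hidden layer has two useful properties. Its training objective is convex in the distribution of the neurons, and a norm bound allows it to be replaced by $m$ neurons with error $O(m^{-1/2})$. The second property connects the convex problem to networks of realistic size.

Fang, Gu, Zhang and Zhang (2019), cited below as [FGZZ], extended the first property to Deep Neural Networks (DNNs). Their *neural feature repopulation* (NFR) makes the objective convex under an $\ell_{1,2}$ regularizer. They also argued for the second property. The error of sampling a given network has an expansion in $1/m$, and the same regularizer bounds its leading term when the features and certain derivatives are bounded. They concluded that the convex problem learns features that can be represented efficiently. However, the remainder of the expansion depends on high moments of the weights. The width that the regularizer actually guarantees was left undetermined.

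This paper determines that width. The approximation exponent is halved by every additional layer, whichever way the finite network is chosen. The reason is that the regularizer charges little for rare neurons with large incoming weights. A layer of such neurons turns a signal of size $\eta$ into one of size $\sqrt\eta$ at constant cost.

The paper is organized as follows. Section 2 reviews earlier work, and Section 3 defines the models. Section 4 gives the basic construction and the bounds on the width. Section 5 treats general convex regularizers, and Section 6 concludes. The proofs are in the appendices.

Our contributions are the following.

- We prove matching bounds on the dimension-free width for every $\ell_{1,q}$ regularizer with $1<q<\infty$. The exponent is $2(q/(q-1))^{L-1}$, which equals $2^L$ for $\ell_{1,2}$.
- We construct a classification problem that is solved by a continuous DNN with constant regularizers and a small leading variance term. On this problem, every network of width $2^{2^L}$ performs essentially at chance.
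- We show that the exponent also doubles with each layer in fixed dimension, and we determine it for $d\ge3$.
- We show that, within the regularizer family of [FGZZ], convexity under NFR excludes the Monte Carlo rate.

These are worst-case results. They do not contradict the formal theorems of [FGZZ], but they give the exact limit of the efficiency guarantee drawn from them.

**Notations.** We write $[m]=\{1,\dots,m\}$. For a function of the input, $\|\cdot\|$ is the norm of $L^2(\mu)$, where $\mu$ is the input distribution. The activation is $h=\tanh$, as in the experiments of [FGZZ]. Constants $c,C,C_d$ may change from line to line.

## 2 Related Work

### 2.1 Convexity of Over-parameterized NNs

NFR was introduced for one hidden layer by Fang, Dong and Zhang (2019), and extended to DNNs in [FGZZ]. For ReLU networks, Neyshabur et al. (2015) had already observed a tension between convexity and capacity control. Their group-norm classes either have Rademacher complexity decaying with the usual exponent at every depth, or have infinite capacity. They proved the latter by duplicating neurons, an idea related to our construction. We find an intermediate behavior for a bounded activation: the capacity is finite, but its exponent depends exponentially on the depth.

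### 2.2 Approximation of Norm-bounded DNNs

The rate $m^{-1/2}$ for one hidden layer follows from Maurey's lemma (Barron, 1993). Table 1 lists upper bounds for deep classes under other constraints.

| Constraint | Activation | Width for accuracy $\varepsilon$ | Reference |
|---|---|---|---|
| Path norm | ReLU | $O(\varepsilon^{-2L})$ | E and Wojtowytsch (2020) |
| Per-neuron Hilbert norms | Lipschitz | $O(\varepsilon^{-2})$ | Chen (2024) |
| $\ell_{1,2}$ | tanh | $\Theta(\varepsilon^{-2^L})$ | this work |

*Table 1: Dimension-free width bounds at a fixed depth $L$.*

Nakhleh and Nowak (2026) build deep variation spaces from the atoms $h(tg)/t$, and obtain complexity bounds that grow mildly with depth. We use a recursion of the same kind, but the $\ell_{1,2}$ regularizer leads to the atoms $h(tg)/\sqrt t$. We know of no earlier lower bound, or upper bound uniform over the regularizer ball, for the deep classes of [FGZZ].

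### 2.3 Sources of the Techniques

Our upper bound uses multilevel sampling (Giles, 2008), in a form close to entropy estimates for convex hulls (Carl et al., 1999). The dimension-free lower bound uses an inequality of Zamir and Feder (1993). In fixed dimension, we combine a deterministic approximation with sampling, following Makovoz (1996). The deterministic part uses a greedy basis (Binev et al., 2011) and the log-determinant argument of Srinivas et al. (2010). The matching lower bound uses Radon inversion, as do Ongie et al. (2020).

## 3 Discrete and Continuous Deep Neural Networks

### 3.1 The Models

A continuous DNN consists of probability spaces $(\mathcal Z^{(\ell)},\rho^{(\ell)})$ for $\ell=0,\dots,L$, and measurable weights $w^{(\ell)}$ and $u$. The measure $\rho^{(0)}$ is uniform on the input coordinates. Suppressing the input $x$, we set $f^{(0)}(k)=x_k$ and

$$
g^{(\ell)}(z)=\int w^{(\ell)}(z,z')f^{(\ell-1)}(z')\,d\rho^{(\ell-1)}(z'),\qquad f^{(\ell)}=h(g^{(\ell)}),\qquad f=\int u\,f^{(L)}\,d\rho^{(L)}.
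$$

The regularizers of [FGZZ] have the form

$$
R^{(\ell)}=\int r_2\Big(\int r_1\big(w^{(\ell)}(z,z')\big)\,d\rho^{(\ell)}(z)\Big)d\rho^{(\ell-1)}(z'),\qquad R^{(u)}=\int r^{(u)}(u)\,d\rho^{(L)}. \tag{3.1}
$$

The $\ell_{1,q}$ regularizer has $r_1(s)=|s|$ and $r_2(s)=r^{(u)}(s)=|s|^q$. Their proposal is $q=2$. We denote by $\mathcal N_L(R)$ the set of outputs $f$ of networks with $R^{(1)},\dots,R^{(L)},R^{(u)}\le R$.

A discrete DNN is an ordinary finite network, with the normalizing factors absorbed into its weights.

**Definition 1.** The *discretization width* $m_L(R,\varepsilon)$ is the least $m$ with the following property. For every input dimension, every input distribution $\mu$ and every $f\in\mathcal N_L(R)$, some discrete DNN $\hat f$ with $L$ hidden layers of width at most $m$ satisfies $\|f-\hat f\|\le\varepsilon$. The weights of $\hat f$ are unrestricted.

**Remark 1.** The $\ell_{1,2}$ regularizer gives no control for ReLU. Multiply the measure of layer $\ell$ by $\eta$, and put the remaining mass on a node with zero weights. Scale the incoming weights by $\eta^{-3/4}$ and the outgoing weights by $\eta^{-1/4}$. The output is unchanged, while both adjacent regularizers are multiplied by $\sqrt\eta$. This is why we study a bounded activation.

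### 3.2 The Variance Formula and NFR

Suppose that $m$ nodes are sampled independently from each $\rho^{(\ell)}$. Theorem 2 of [FGZZ] gives, under moment conditions,

$$
\mathbb E|\hat f(x)-f(x)|^2=\frac1m\sum_{\ell=1}^LV_\ell(x)+o(1/m). \tag{3.2}
$$

The coefficients involve the *sensitivities*, defined by $\Delta^{(L)}=u$ and

$$
\Delta^{(\ell)}(z')=\int w^{(\ell+1)}(z,z')\,h'\big(g^{(\ell+1)}(z)\big)\,\Delta^{(\ell+1)}(z)\,d\rho^{(\ell+1)}(z). \tag{3.3}
$$

If all features and sensitivities are bounded by one, then $V_\ell\le R^{(\ell+1)}$ for $\ell<L$ and $V_L\le R^{(u)}$, with $q=2$. This is how the $\ell_{1,2}$ regularizer was derived.

Given positive probability densities $p^{(\ell)}$ with respect to $\rho^{(\ell)}$, NFR replaces $\rho^{(\ell)}$ by $p^{(\ell)}\rho^{(\ell)}$. It also divides the weights leaving each node $z$ of layer $\ell$ by $p^{(\ell)}(z)$, so the output is unchanged. We call a regularizer *NFR-convex* if, for every network and every $\ell\ge2$, the new value of $R^{(\ell)}$ is convex in $(p^{(\ell-1)},p^{(\ell)})$. Theorem 9 of [FGZZ] establishes this for

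$$
r_1(s)=|s|^{o_1},\qquad r_2(s)=s^{o_2},\qquad 1/o_2\le o_1\le1. \tag{3.4}
$$

## 4 Width of Discrete Approximation

In this section we use the $\ell_{1,q}$ regularizer with $1<q<\infty$, and we write

$$
\theta=1-1/q,\qquad \beta=2\theta^{1-L},\qquad \Lambda=R^{1-\theta^L}.
$$

### 4.1 Example: A Chain of Rare Neurons

All our lower bounds use one construction. Fix a first hidden layer and a function $v\in L^q(\rho^{(1)})$, and put $G=\int vf^{(1)}d\rho^{(1)}$. Choose masses $\eta_2,\dots,\eta_L\in(0,1]$, gains $T_2,\dots,T_L\ge2$ and an amplitude $A>0$.

Each layer $\ell\ge2$ has an active node $*$ of mass $\eta_\ell$. The remaining mass is placed on an idle node, whose incoming and outgoing weights vanish. Set

$$
w^{(2)}(*,z)=T_2v(z),\qquad w^{(\ell)}(*,*)=T_\ell/\eta_{\ell-1}\quad(\ell\ge3),\qquad u(*)=A/\eta_L.
$$

Then $g^{(2)}(*)=T_2G$, $g^{(\ell)}(*)=T_\ell f^{(\ell-1)}(*)$ and $f=Af^{(L)}(*)$. Since $\tanh1.8>0.9$, for either sign $y\in\{\pm1\}$ we have

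$$
yG(x)\ge0.9\quad\Longrightarrow\quad yf^{(\ell)}(*)\in[0.9,1]\ \text{ for all }\ell\ge2. \tag{4.1}
$$

Substitution in (3.1) gives

$$
R^{(2)}=\big(T_2\eta_2\|v\|_{L^q}\big)^q,\qquad R^{(\ell)}=\big(T_\ell\eta_\ell\eta_{\ell-1}^{-\theta}\big)^q\quad(\ell\ge3),\qquad R^{(u)}=\big(A\eta_L^{-\theta}\big)^q. \tag{4.2}
$$

For $q=2$, we can therefore take $\eta_\ell\approx\sqrt{\eta_{\ell-1}}$ at constant cost. The chain then computes a soft sign of $G$ with amplitude about $\|v\|_{L^2}^{-2^{1-L}}$.

### 4.2 The Dimension-free Width

**Theorem 1 (Sharp Discretization Width).** *There are $c,C>0$, depending only on $q$, such that for all $L\ge2$, $R\ge1$ and $0<\varepsilon\le c$,*

$$
(c\Lambda/\varepsilon)^\beta\le m_L(R,\varepsilon)\le(C\Lambda/\varepsilon)^\beta.
$$

*In particular, for the $\ell_{1,2}$ regularizer,*

$$
\frac1R\Big(\frac{cR}\varepsilon\Big)^{2^L}\le m_L(R,\varepsilon)\le\frac1R\Big(\frac{CR}\varepsilon\Big)^{2^L}.
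$$

*The upper bound holds for the total number of hidden nodes. The lower bound holds for the first hidden layer alone, even if the approximating network may have any depth, activations and biases.*

For four hidden layers, the largest depth in the experiments of [FGZZ], the width is of order $R^{15}\varepsilon^{-16}$. The lower bound covers importance sampling, pruning and retraining, since it does not depend on how $\hat f$ is obtained.

**Remark 2.** The theorem suggests letting $q$ grow with the depth. The choice $q=L$ still belongs to (3.4), and it gives $\beta<2e$. The constants $c,C$ then depend on $L$ through $q$.

### 4.3 Networks with a Small Variance Term

One may hope that the bounded sensitivities assumed in [FGZZ] exclude such examples. They do not.

**Theorem 2 (Small Variance Term, Large Width).** *Let $q=2$. There is an absolute constant $R_0$ such that, for every $L\ge2$, there are a dimension $d$, a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$, and a continuous DNN with finitely many nodes, with the following properties.*

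1. *All regularizers are at most $R_0$, and $|f(x)-y|\le0.1$ almost surely.*
2. *Almost surely, all hidden features and sensitivities are bounded by one. Hence the leading term of (3.2) is at most $LR_0/m$.*
3. *Every network whose first hidden layer has at most $2^{2^L}$ nodes satisfies $\mathbb E(\hat f(x)-y)^2\ge0.99$.*

The zero predictor has loss $1$. The theorem also applies to the features that the convex problem learns. Take the squared loss and regularization parameters at most $1/(100(L+1)R_0)$. The infimum of the regularized objective is then at most $0.02$. Every continuous DNN with objective at most $0.03$ is at distance more than $0.8$ from every network in part 3.

### 4.4 Fixed Input Dimension

The examples above have a dimension proportional to the width that they exclude. We now show that the effect of depth persists in low dimension.

Let $q=2$ and $R=1$. Let $x$ be uniform on $[0,1]^d$, and append a constant input $x_0=1$ to provide biases. Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal N_L(1)$ in $L^2$, and put

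$$
\beta_d=\frac{2^Ld}{d+2}.
$$

**Theorem 3 (Sharp Exponent in Fixed Dimension).** *Let $L\ge2$. There are $c,C>0$, depending only on $d$, such that the following hold for $0<\varepsilon\le c$.*

1. *For every $d\ge1$, $H(2\varepsilon)\ge(c/\varepsilon)^{\beta_d}$. Suppose that each $f\in\mathcal N_L(1)$ is within $\varepsilon$ of a discrete DNN with $L$ hidden layers and at most $W$ nonzero weights, all of magnitude at most $M\ge1$. Then*
$$CL\,W\log(2WM/\varepsilon)\ge(c/\varepsilon)^{\beta_d}.$$
2. *For $d\ge3$, such approximations exist with $W\le(C/\varepsilon)^{\beta_d}$ and $M\le\varepsilon^{-K}$, where $K$ depends only on $d$ and $L$. Consequently, $H(\varepsilon)=O(\varepsilon^{-\beta_d}\log(1/\varepsilon))$.*

**Corollary 4.** *Fix $d\ge3$ and $L\ge2$. Given $n$ independent samples of $f\in\mathcal N_L(1)$ with standard Gaussian noise, the minimax squared $L^2$ error lies between constant multiples of $n^{-2/(2+\beta_d)}$ and $(\log n/n)^{2/(2+\beta_d)}$.*

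This is the exponent of a Hölder class of smoothness $(d+2)2^{-L}$. Once $L>\log_2(d+2)$, the $\ell_{1,2}$ ball has a worse minimax rate than the class of all bounded Lipschitz functions.

## 5 General Convex Regularizers

We return to (3.1). Assume that $r_1$ and $r^{(u)}$ are finite, even, continuous, nondecreasing on $[0,\infty)$ and zero at the origin. Assume that $r_2$ is finite, continuous and strictly increasing on $[0,\infty)$, with $r_2(0)=0$.

**Theorem 5 (Convexity Excludes the Monte Carlo Rate).** *Let $L\ge2$.*

1. *If the regularizer is NFR-convex, there is a finite $R$, independent of $L$, such that $\varepsilon^2m_L(R,\varepsilon)\to\infty$ as $\varepsilon\to0$.*
2. *If $r_1(s)=o(s)$ as $s\to\infty$, then for every $R>0$ we have $m_L(R,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

Thus the members of (3.4) with $o_1<1$ give no dimension-free guarantee at all. They include the $\ell_{1/2,4}$ regularizer tested in [FGZZ]. Part 1 cannot be strengthened to a fixed power loss, because the exponent in Theorem 1 tends to $2$ as $q\to\infty$.

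## 6 Conclusion

The $\ell_{1,2}$ regularizer that makes continuous DNNs convex guarantees a discretization error of order $m^{-2^{-L}}$, and no better. The same doubling of the exponent governs metric entropy and regression in fixed dimension. Raising the outer power $q$ keeps convexity and improves the exponent.

We have not closed the logarithmic gap in Theorem 3, and its upper bound is proved only for $d\ge3$. Our approximating networks are also not required to preserve the value of the regularizer.

## Appendix A. Preliminary

**Maurey's lemma.** If $X$ is a random element of a Hilbert space with $\|X\|\le b$, the mean of $n$ independent copies has expected squared distance at most $b^2/n$ from $\mathbb EX$.

**The Zamir–Feder inequality.** Let $X\in\mathbb R^d$ have i.i.d. coordinates with finite variance and finite differential entropy. If $U\in\mathbb R^{m\times d}$ has orthonormal rows, then $\mathrm{Ent}(UX)\ge m\,\mathrm{Ent}(X_1)$.

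If the coordinates have mean zero and variance one, then $UX$ has mean zero and identity covariance. In this case the inequality is equivalent to

$$
\mathrm{KL}\big(UX\,\|\,N(0,I_m)\big)\le m\,\mathrm{KL}\big(X_1\,\|\,N(0,1)\big). \tag{A.1}
$$

**Counting networks.** Consider discrete DNNs on $\{1\}\times[0,1]^d$ with $L$ hidden layers and at most $W$ nonzero weights, of magnitude at most $M\ge1$. For $\varepsilon\le1$, they have a uniform $\varepsilon$-net whose logarithmic size is at most

$$
C_dLW\log(2WM/\varepsilon). \tag{A.2}
$$

Indeed, deleting nodes with no nonzero incoming weight leaves at most $W$ nodes per layer. There are then at most $((L+1)(W+d+1)^2)^W$ choices of positions for the weights. Rounding each weight toward zero by at most $\delta$ changes the output by at most $(L+1)(WM)^{L+1}\delta$, by induction over the layers.

## Appendix B. Proof of Theorem 1: Sharp Discretization Width

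### B.1 The Lower Bound

**Step 1.** We choose the masses of the chain.

**Lemma 1.** *Let $R\ge1$ and $0<A\le2^{1-q}$. Suppose that $R^{(1)}\le R$ and*
$$\|v\|_{L^q}\le(2^{1-q}\Lambda/A)^{\beta/2}.$$
*Then there is a chain with all $T_\ell=2$ whose output belongs to $\mathcal N_L(R)$.*

*Proof.* Put $P=2^{-q}R$ and

$$
\eta_\ell=P\Big(\frac A{2P}\Big)^{\theta^{\ell-L-1}},\qquad 2\le\ell\le L.
$$

Since $A\le2P$, we have $\eta_\ell\le A/2\le1$. Moreover, $2\eta_\ell\eta_{\ell-1}^{-\theta}$ and $A\eta_L^{-\theta}$ both equal $2P^{1-\theta}=R^{1/q}$. By (4.2), $R^{(\ell)}=R$ for $\ell\ge3$, and $R^{(u)}=R$. The remaining condition $R^{(2)}\le R$ is equivalent to

$$
\|v\|_{L^q}\le P^{1-\theta}/\eta_2=\big(2P^{1-\theta^L}/A\big)^{\theta^{1-L}}.
$$

It holds because $2P^{1-\theta^L}\ge2^{1-q}\Lambda$. ∎

**Step 2.** We construct labels that a few linear measurements cannot predict. Let $\xi\sim N(0,1)$, and define

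$$
\tau=\frac{\mathbb E[\xi h(\xi/2)]}{\mathbb E[\xi h(\xi)]}\in(0,1),\qquad \varphi(s)=\frac{h(s/2)-\tau h(s)}2,\qquad S(x)=\frac1d\sum_{i=1}^d\varphi(x_i).
$$

The function $\varphi$ is odd and bounded by one. It satisfies $\mathbb E[\xi\varphi(\xi)]=0$ and $\sigma^2:=\mathbb E\varphi(\xi)^2>0$.

**Lemma 2.** *There are absolute constants $d_0$ and $c_0\in(0,1)$ with the following property. For every $d\ge d_0$, there is a distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ such that $y\sqrt d\,S(x)\ge1$ almost surely, and*
$$\mathbb E\big(y-F(Ux)\big)^2\ge0.99$$
*for every $m\le c_0d$, every $U\in\mathbb R^{m\times d}$ and every measurable $F$.*

*Proof.* Put $\gamma=5/(\sigma^2\sqrt d)$, which is at most one for $d\ge d_0$. Define a preliminary law $\mathbb P_0$ as follows. The label $y$ is uniform. Given $y$, the coordinates of $x$ are independent, with density $1+y\gamma\varphi$ relative to $N(0,1)$. The properties of $\varphi$ show that this is a probability density with mean zero and variance one.

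Given $y$, the mean of $yS(x)$ is $\gamma\sigma^2=5/\sqrt d$. By Hoeffding's inequality, the event $E=\{y\sqrt d\,S(x)\ge1\}$ has probability at least $1-e^{-8}>0.999$. The required distribution is $\mathbb P_0$ conditioned on $E$.

We may assume that $U$ has orthonormal rows, by passing to a basis of its row space. We may also assume $|F|\le1$, since clipping reduces the loss. The KL divergence of one coordinate from $N(0,1)$ is at most its $\chi^2$ divergence, which is $\gamma^2\sigma^2$. By (A.1), under $\mathbb P_0$ and given either label,

$$
\mathrm{KL}\big(Ux\,\|\,N(0,I_m)\big)\le\frac{25m}{\sigma^2d}\le\frac{25c_0}{\sigma^2}.
$$

By Pinsker's inequality, the two conditional laws of $Ux$ have total variation distance at most $\sqrt{50c_0}/\sigma$. Choose $c_0$ so that this is at most $0.001$. Then $\mathbb E_0[yF(Ux)]\le0.001$.

After conditioning on $E$, we have $\mathbb E[yF(Ux)]\le0.002/0.999<0.005$. Therefore $\mathbb E(y-F)^2\ge1-2\mathbb E[yF]\ge0.99$. ∎

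**Step 3.** We realize $S$ by a first hidden layer. Take the nodes $(i,s)\in[d]\times\{1/2,1\}$ with uniform measure, and set

$$
w^{(1)}((i,s),k)=ds\,\mathbf 1_{k=i},\qquad v(i,1/2)=\sqrt d,\qquad v(i,1)=-\tau\sqrt d. \tag{B.1}
$$

Then $f^{(1)}(i,s)=h(sx_i)$ and $G=\sqrt d\,S$. Also, $|v|\le\sqrt d$ and $R^{(1)}=(3/4)^q\le1$.

Use the distribution of Lemma 2. By (4.1), every chain on this layer satisfies $|f/A-y|\le0.1$ almost surely. A network $\hat f$ with at most $c_0d$ nodes in its first hidden layer is a function of at most $c_0d$ linear measurements. Hence

$$
\|f-\hat f\|\ge A\big(\sqrt{0.99}-0.1\big)>A/2. \tag{B.2}
$$

Now take $A=2\varepsilon$ and $d=\lfloor(2^{-q}\Lambda/\varepsilon)^\beta\rfloor$. If $c$ is small enough, then $A\le2^{1-q}$ and $d\ge d_0$. Lemma 1 gives a chain with $f\in\mathcal N_L(R)$. By (B.2) and $\beta\ge2$,

$$
m_L(R,\varepsilon)>c_0d\ge\frac{c_0}2\,(2^{-q}\Lambda/\varepsilon)^\beta\ge(c\Lambda/\varepsilon)^\beta.\qquad∎
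$$

### B.2 The Upper Bound

Fix $\mu$. Write $\operatorname{aco}\mathcal D$ for the closed convex hull of $\mathcal D\cup(-\mathcal D)$ in $L^2(\mu)$. Given a closed, convex, symmetric set $\mathcal G_1$ of functions bounded by one, define

$$
\mathcal G_{\ell+1}=\operatorname{aco}\{t^{-\theta}h(tg):t>0,\ g\in\mathcal G_\ell\}.
$$

All these functions are bounded by one, because $|g|\le1$ implies

$$
|t^{-\theta}h(tg)|\le\min(t^{-\theta},t^{1-\theta})\le1. \tag{B.3}
$$

**Step 1.** We embed the regularizer ball in this recursion.

**Lemma 3.** *Suppose that a continuous DNN has all regularizers at most $R$. Suppose also that $f^{(1)}(z)\in t_1(z)^\theta\mathcal G_1$, where $t_1\ge0$ is measurable and $\int t_1\,d\rho^{(1)}\le B$. Then $f\in\Lambda B^{\theta^L}\mathcal G_L$.*

*Proof.* For $\ell\ge2$, define

$$
t_\ell(z)=\int|w^{(\ell)}(z,z')|\,t_{\ell-1}(z')^\theta\,d\rho^{(\ell-1)}(z').
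$$

Tonelli's theorem and Hölder's inequality, with exponents $q$ and $1/\theta$, give

$$
\int t_\ell\,d\rho^{(\ell)}\le R^{1-\theta}\Big(\int t_{\ell-1}\,d\rho^{(\ell-1)}\Big)^\theta. \tag{B.4}
$$

In particular, $t_\ell$ is finite almost everywhere.

Suppose that $f^{(\ell-1)}(z')\in t_{\ell-1}(z')^\theta\mathcal G_{\ell-1}$ almost everywhere. A closed convex set contains the Bochner averages of its elements, so $g^{(\ell)}(z)\in t_\ell(z)\mathcal G_{\ell-1}$. By definition, $f^{(\ell)}(z)\in t_\ell(z)^\theta\mathcal G_\ell$.

Treat the output as the pre-activation of a single node in layer $L+1$. Then $f\in t_{L+1}\mathcal G_L$, and iterating (B.4) gives $t_{L+1}\le R^{1-\theta^L}B^{\theta^L}$. ∎

**Step 2.** We compute the cost of one more layer. A *tree network* is a discrete DNN in which each hidden node has at most one nonzero outgoing weight. We call $\mathcal G_\ell$ *$(K,\alpha)$-compressible* if, for every $\varepsilon\in(0,1]$, each of its elements is within $\varepsilon$ of a tree network with $\ell$ hidden layers and at most $(K/\varepsilon)^\alpha$ hidden nodes.

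**Lemma 4.** *Suppose that $\mathcal G_\ell$ is $(K,\alpha)$-compressible, with $K\ge1$ and $\alpha':=\alpha/\theta>2$. Then $\mathcal G_{\ell+1}$ is $(C_0K^\theta,\alpha')$-compressible, where $C_0$ depends only on $\alpha'$ and is nonincreasing in it. If the given networks have weights bounded by a fixed power of $2/\varepsilon$, so do the new ones.*

*Proof.* We first approximate one atom $\psi=\pm t^{-\theta}h(tg)$ to accuracy $\delta\in(0,1]$. If $\min(t^{-\theta},t^{1-\theta})\le\delta$, use zero, which suffices by (B.3). Otherwise,

$$
\delta^{1/(1-\theta)}<t<\delta^{-1/\theta}. \tag{B.5}
$$

Replace $g$ by a tree network within $\delta^{1/\theta}$ of it. Since $h$ is $1$-Lipschitz, the error is at most $t^{1-\theta}\delta^{1/\theta}\le\delta$. The number of nodes is at most $2K^\alpha\delta^{-\alpha'}$. Denote the approximation for $\delta=2^{-k}$ by $\psi_k$, with $\psi_0=0$.

Put $\nu=(\alpha'-2)/2$ and $s=(1-2^{-\nu})^{-1}$. Let $J$ be the least integer with $(2+3\sqrt s)2^{-J}\le\varepsilon$.

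Each $f\in\mathcal G_{\ell+1}$ is within $2^{-J}$ of $\mathbb E\psi$, for a random atom $\psi$ taking finitely many values. In turn, $\mathbb E\psi$ is within $2^{-J}$ of

$$
\mathbb E\psi_J=\sum_{k=1}^J\mathbb E(\psi_k-\psi_{k-1}).
$$

Replace the $k$-th expectation by the mean of $n_k=\lceil2^{(2+\nu)(J-k)}\rceil$ independent copies, independently for different $k$. Since $\|\psi_k-\psi_{k-1}\|\le3\cdot2^{-k}$, the expected squared sampling error is at most

$$
\sum_{k=1}^J\frac{9\cdot4^{-k}}{n_k}\le9\cdot4^{-J}\sum_{k=1}^J2^{-\nu(J-k)}\le9s\,4^{-J}.
$$

Some realization is therefore within $\varepsilon$ of $f$. It is a tree network, and its number of nodes is at most

$$
\sum_{k=1}^J4K^\alpha2^{k\alpha'}n_k\le8K^\alpha2^{J\alpha'}\sum_{k=1}^J2^{-\nu(J-k)}\le8sK^\alpha2^{J\alpha'}.
$$

As $2^J\le(4+6\sqrt s)/\varepsilon$, we may take $C_0=\sqrt{8s}\,(4+6\sqrt s)$. The claim about the weights follows from (B.5) and the bound on $2^J$. ∎

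The exponent increases with each application of Lemma 4, so the first value of $C_0$ works for all layers. The recursion $K\mapsto C_0K^\theta$ never exceeds $\max(K,C_0^q)$. Thus, if $\mathcal G_1$ is $(K,\alpha)$-compressible with $K\ge1$ and $\alpha>2\theta$, then

$$
\mathcal G_L\text{ is }\big(\max(K,C_0^q),\ \alpha\theta^{1-L}\big)\text{-compressible}. \tag{B.6}
$$

**Step 3.** Take $\mathcal G_1=\operatorname{aco}\{h(\langle a,x\rangle):a\in\mathbb R^d\}$. It is $(2,2)$-compressible, by Maurey's lemma with $\lfloor4/\varepsilon^2\rfloor$ samples. Lemma 3 with $t_1=1$ gives $\mathcal N_L(R)\subset\Lambda\mathcal G_L$. Applying (B.6) at accuracy $\varepsilon/\Lambda$ proves the upper bound. ∎

## Appendix C. Proof of Theorem 2: Small Variance Term, Large Width

Fix an integer $D\ge\max(16/c_0,d_0)$. Define

$$
\eta_{L-k}=4^{-k}D^{1-2^k}\quad(0\le k\le L-1),\qquad T_{L-k+1}=2^kD\quad(1\le k\le L-1).
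$$

Here $\eta_1$ serves only to define the integer $d=1/\eta_1$. Use the distribution of Lemma 2, the first layer (B.1), and the chain with these masses and gains and with $A=1$. Note that $\eta_L=1$ and $|v|\le\eta_1^{-1/2}$.

**Step 1.** Direct calculation gives $T_\ell\eta_\ell\eta_{\ell-1}^{-1/2}=4D^{3/2}$ for $2\le\ell\le L$. By (4.2), all regularizers are at most $R_0=16D^3$. By (4.1), $|f-y|\le0.1$. This proves part 1.

**Step 2.** The hidden features are bounded by one, and $\Delta^{(L)}=1$. Fix $\ell=L-k$ with $1\le k\le L-1$, and write $T=T_{\ell+1}=2^kD$. Since $D\ge16$,

$$
|w^{(\ell+1)}|\le T/\eta_\ell,\qquad 1/\eta_\ell\le(4D)^{2^k}\le e^{T/2}.
$$

Almost surely, $|g^{(\ell+1)}(*)|\ge0.9T$. Using $h'(s)\le4e^{-2|s|}$ in (3.3), we obtain

$$
\max|\Delta^{(\ell)}|\le4Te^{-1.3T}\max|\Delta^{(\ell+1)}|\le\max|\Delta^{(\ell+1)}|.
$$

This proves part 2.

**Step 3.** Since $2^{L-1}-1\ge2^{L-2}$, we have $d\ge D^{2^{L-2}}\ge d_0$. Hence $c_0d\ge(c_0D)^{2^{L-2}}\ge2^{2^L}$, and Lemma 2 gives part 3. ∎

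## Appendix D. Proof of Theorem 3: Sharp Exponent in Fixed Dimension

### D.1 The Lower Bound

**Step 1.** We encode sign patterns in band-limited functions. Let

$$
\Phi(x)=\prod_{j=1}^d\Big(\frac{\sin\pi x_j}{\pi x_j}\Big)^2.
$$

This function is nonnegative, has integral one, and satisfies $\sum_{i\in\mathbb Z^d}\Phi(x-i)=1$. Its Fourier transform is supported in $[-2\pi,2\pi]^d$. Choose $c_*\in(0,1)$, depending on $d$, such that $\Phi\ge3/4$ on $[0,c_*]^d$.

For an integer $k\ge1$, put $I=\{0,\dots,k-1\}^d$. For $\zeta\in\{\pm1\}^I$, define

$$
F_\zeta(x)=\sum_{i\in I}\zeta_i\Phi(kx-i).
$$

Then $\zeta_iF_\zeta\ge1/2$ on the cell $Q_i=(i+[0,c_*]^d)/k$. These cells are disjoint subsets of $[0,1]^d$.

The $L^1(\mathbb R^d)$ and $L^\infty(\mathbb R^d)$ norms of $F_\zeta$ are at most one, and hence so is its $L^2(\mathbb R^d)$ norm. Its Fourier transform is supported in the ball of radius $\Omega=2\pi\sqrt d\,k$.

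**Step 2.** We represent $F_\zeta$ by one hidden layer. Let $\kappa(s)=h(s+1)-h(s-1)$. Then $|\kappa(s)|\le Ce^{-2|s|}$, and

$$
\hat\kappa(r)=\int\kappa(s)e^{-irs}ds=\frac{2\pi\sin r}{\sinh(\pi r/2)}
$$

is bounded below by a positive constant on $[-1,1]$.

For $\omega\in\mathbb S^{d-1}$, define a real function $a(\omega,\cdot)$ through its Fourier transform. It vanishes for $|r|>\Omega$, and otherwise equals

$$
\hat a(\omega,r)=\frac{|r|^{d-1}\hat F_\zeta(r\omega)}{2(2\pi)^{d-1}}\cdot\frac\Omega{\hat\kappa(r/\Omega)}.
$$

Fourier inversion in polar coordinates gives

$$
F_\zeta(x)=\int_{\mathbb S^{d-1}}\int_{\mathbb R}a(\omega,b)\,\kappa\big(\Omega(\langle\omega,x\rangle-b)\big)\,db\,d\omega. \tag{D.1}
$$

For $d=1$, the sphere carries counting measure. By Plancherel's theorem,

$$
\|a\|_{L^2}^2\le C_d\Omega^2\iint|r|^{2d-2}|\hat F_\zeta(r\omega)|^2\,dr\,d\omega\le C_d\Omega^{d+1}.
$$

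Let $a_0$ be the restriction of $a$ to $|b|\le\sqrt d+1$. By Cauchy–Schwarz, replacing $a$ by $a_0$ changes (D.1) on $[0,1]^d$ by at most $C_d\Omega^{(d+1)/2}e^{-2\Omega}$. This is at most $1/4$ once $k\ge k_d$.

Put $\tilde a(\omega,b)=a_0(\omega,b+1/\Omega)-a_0(\omega,b-1/\Omega)$ and $b_0=\sqrt d+2$. With $Y=\mathbb S^{d-1}\times[-b_0,b_0]$, the truncated integral equals

$$
\tilde F_\zeta(x)=\int_Y\tilde a(\omega,b)\,h\big(\Omega(\langle\omega,x\rangle-b)\big)\,db\,d\omega.
$$

Give the first hidden layer mass $\eta=1/((d+1)\Omega b_0)$, spread uniformly over $Y$, and put the remaining mass on an idle node. Give the node $(\omega,b)$ the incoming weights $(d+1)\Omega(-b,\omega)$. Then $R^{(1)}\le1$.

Set $v=4|Y|\tilde a/\eta$ on $Y$, and $v=0$ at the idle node. We obtain $G=4\tilde F_\zeta$, and

$$
\zeta_iG\ge1\ \text{ on }Q_i,\qquad \|v\|_{L^2(\rho^{(1)})}^2=\frac{16|Y|\,\|\tilde a\|_{L^2}^2}\eta\le C_dk^{d+2}. \tag{D.2}
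$$

**Step 3.** We apply the chain. Take $A=5c_*^{-d/2}\varepsilon$, and let $k$ be the largest integer with $C_dk^{d+2}\le(2A)^{-2^L}$. For sufficiently small $c=c(d)$, we have

$$
A\le1/2,\qquad k\ge k_d,\qquad k^d/8\ge(c/\varepsilon)^{\beta_d}.
$$

Lemma 1 and (4.1) give functions $f_\zeta\in\mathcal N_L(1)$ with $|f_\zeta|\le A$ and $\zeta_if_\zeta\ge0.9A$ on $Q_i$.

By the Gilbert–Varshamov bound, there are at least $e^{k^d/8}$ sign patterns that differ pairwise in at least $k^d/4$ positions. For two such patterns,

$$
\|f_\zeta-f_{\zeta'}\|\ge0.9Ac_*^{d/2}>4\varepsilon. \tag{D.3}
$$

Thus $H(2\varepsilon)\ge(c/\varepsilon)^{\beta_d}$. An $\varepsilon$-net of the approximating networks is a $2\varepsilon$-cover of $\mathcal N_L(1)$. Therefore (A.2) gives the bound on $W$. ∎

### D.2 The Upper Bound

For $a\in\mathbb R^{d+1}$, define

$$
\psi_a(x)=\frac{h\big(a_0+\sum_{j=1}^da_jx_j\big)}{\sqrt{1+\|a\|_1}},\qquad \mathcal G_1=\operatorname{aco}\{\psi_a:a\in\mathbb R^{d+1}\}.
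$$

In Lemma 3, take $t_1(z)=1+\|w^{(1)}(z,\cdot)\|_1/(d+1)$. Its integral is at most $1+\sqrt{R^{(1)}}\le2$, so $\mathcal N_L(1)\subset2\mathcal G_L$. It remains to compress $\mathcal G_1$.

**Step 1.** We show that the atoms are bounded in the Sobolev space $H^1$. Integrating first in $x_j$ gives

$$
\|\partial_j\psi_a\|^2\le\frac{|a_j|}{1+\|a\|_1}\int_{\mathbb R}(h')^2.
$$

Hence $\|\psi_a\|^2+\|\nabla\psi_a\|^2\le3$. Let $e_1,e_2,\dots$ be the orthonormal cosine basis of $L^2([0,1]^d)$, ordered by increasing frequency. Then

$$
\sum_jj^{2/d}\langle\psi_a,e_j\rangle^2\le C_d. \tag{D.4}
$$

**Step 2.** We select a basis from the atoms. Fix $N\ge1$, put $\delta=N^{-1/d}$, and consider the compact set $\mathcal D=\{\psi_a:\|a\|_1\le N^2\}$. Choose $\psi^1,\dots,\psi^N\in\mathcal D$ recursively. Given the first $n$ choices, define

$$
\Sigma_n=\delta^2I+\sum_{i\le n}\psi^i\otimes\psi^i,\qquad \lambda_n=\max_{\psi\in\mathcal D}\langle\psi,\Sigma_n^{-1}\psi\rangle,
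$$

and let $\psi^{n+1}$ attain the maximum.

Put $s_j=\sum_{i\le N}\langle\psi^i,e_j\rangle^2$. The rank-one determinant formula and Hadamard's inequality give

$$
\sum_{n<N}\log(1+\lambda_n)=\log\det(\delta^{-2}\Sigma_N)\le\sum_j\log(1+N^{2/d}s_j).
$$

For $j>N$, the summand on the right is at most $j^{2/d}s_j$. For $j\le N$, it is at most $j^{2/d}s_j+\frac2d\log(N/j)$. By (D.4), the sum is at most $C_dN$. Hence $\lambda_n\le C_d$ for some $n<N$.

For this $n$, the ridge regression identity shows that every $\psi\in\mathcal D$ satisfies

$$
\min_{b\in\mathbb R^n}\Big\{\Big\|\psi-\sum_{i\le n}b_i\psi^i\Big\|^2+\delta^2\|b\|_2^2\Big\}=\delta^2\langle\psi,\Sigma_n^{-1}\psi\rangle\le C_d\delta^2.
$$

Thus $\psi$ is a combination of $\psi^1,\dots,\psi^n$ with coefficients bounded by $C_d$, plus a residual of norm at most $C_d\delta$.

**Step 3.** We sample the residuals. Up to an arbitrarily small error, an element of $\mathcal G_1$ is a finite convex combination of signed atoms. Discard the atoms outside $\mathcal D$, at a cost of at most $1/N$. Keep the averaged basis part exactly, and apply Maurey's lemma with $N$ samples to the residuals.

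The result uses at most $2N$ neurons, has weights at most $C_dN^2$, and has error at most $C_dN^{-1/2-1/d}$. Hence $\mathcal G_1$ is $(C_d,2d/(d+2))$-compressible, with polynomially bounded weights.

For $d\ge3$, we have $2d/(d+2)>1=2\theta$. Therefore (B.6) applies and gives the exponent $\beta_d$. Lemma 4 keeps the weights polynomially bounded. A tree network has at most $d+2$ nonzero weights per hidden node, which proves the bound on $W$. The entropy bound follows from (A.2). ∎

### D.3 Proof of Corollary 4

The family in (D.3) is $4\varepsilon$-separated and has logarithmic size at least $(c/\varepsilon)^{\beta_d}$. Its members are bounded by $C_d\varepsilon$, so the laws of the samples have pairwise KL divergence at most $C_dn\varepsilon^2$. Fano's inequality gives the lower bound when $\varepsilon$ is a small multiple of $n^{-1/(2+\beta_d)}$.

For a class bounded by one, with standard Gaussian noise, the minimax squared error is at most $C(\varepsilon^2+H(\varepsilon)/n)$ for every $\varepsilon>0$ (Yang and Barron, 1999). Every $f\in\mathcal N_L(1)$ is bounded by one. Taking $\varepsilon=(\log n/n)^{1/(2+\beta_d)}$ gives the upper bound. ∎

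## Appendix E. Proof of Theorem 5: General Convex Regularizers

**Step 1.** We show that NFR-convexity forces $r_1$ to grow at most linearly. Consider two consecutive layers, each with two nodes of mass $1/2$. Join one lower node to one upper node by the weight $2$, and let the other three weights vanish.

Repopulate these two nodes to masses $s$ and $t$, respectively. The regularizer becomes

$$
F(s,t)=s\,r_2\big(t\,r_1(1/s)\big),
$$

which must be convex on $(0,1)^2$. For $0<s<1/2$, apply convexity to the points $(1/2,1/2)$ and $(s_0,t_0)$, with coefficients $2s$ and $1-2s$. Let $t_0\to0$, so that $F(s_0,t_0)\to0$, and then let $s_0\to0$. This gives $F(s,s)\le2sF(1/2,1/2)$. Since $r_2$ is strictly increasing,

$$
r_1(x)\le C_1x\quad\text{for }x\ge2,\qquad C_1=r_1(2)/2. \tag{E.1}
$$

**Step 2.** We prove part 1 with $R=1+r_2(2C_1)$. Fix $M>0$, and for small $\varepsilon$ put $d=\lfloor M^2/\varepsilon^2\rfloor$. Use the first layer (B.1) and the chain with $T_\ell=2$, $\eta_\ell=d^{-1/2}$ and $A=2\varepsilon$.

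By (E.1), $R^{(1)}\le r_2(C_1)$. For $\ell\ge2$, we have

$$
R^{(\ell)}\le r_2\big(d^{-1/2}r_1(2\sqrt d)\big)\le r_2(2C_1).
$$

Finally, $R^{(u)}\le d^{-1/2}r^{(u)}(2M)\le1$ for small $\varepsilon$. Thus $f\in\mathcal N_L(R)$, and (B.2) gives $m_L(R,\varepsilon)>c_0d$. It follows that $\liminf_{\varepsilon\to0}\varepsilon^2m_L(R,\varepsilon)\ge c_0M^2$. Since $M$ is arbitrary, part 1 follows.

**Step 3.** We prove part 2. Fix $\varepsilon$ with $r^{(u)}(2\varepsilon)<R$. Use the first layer (B.1) and the chain with $T_\ell=2$, $\eta_\ell=1$ and $A=2\varepsilon$. Since $r_1(s)=o(s)$,

$$
R^{(1)}=r_2\Big(\frac{r_1(d/2)+r_1(d)}{2d}\Big)<R
$$

for all large $d$.

Replace the hidden layers by $k$ disjoint copies, each with $1/k$ of the mass, and multiply the weights between hidden layers by $k$. The output, $R^{(1)}$ and $R^{(u)}$ are unchanged. For $\ell\ge2$,

$$
R^{(\ell)}\le r_2\big(r_1(2k\sqrt d)/k\big)\longrightarrow0\qquad(k\to\infty).
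$$

Thus $f\in\mathcal N_L(R)$, and (B.2) gives $m_L(R,\varepsilon)>c_0d$ for arbitrarily large $d$.

In [FGZZ], a node is identified with its incoming weights. Under that convention, the first-layer copies can be made distinct by an arbitrarily small perturbation, which preserves all the strict inequalities above. ∎
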